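# Exact worst-case rates for kernel large-margin learning on separated classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The comparison theorems of Fan and Xiang bound the excess misclassification error of a large-margin unified machine (LUM) by its excess generalization error. The bound is linear, with constant $C_p=(p+1)/p$, when $p>0$, and involves a square root when $p=0$. We determine how far this analysis can be improved for regularized kernel LUMs when the classes are a positive distance apart and the conditional probability is otherwise arbitrary. Here the excess generalization error has no uniform rate. Nevertheless, under optimal regularization, the worst-case excess misclassification error from $m$ samples has exact order $(\log C_p)/L_m$ for $p>0$ and $(\log L_m)/L_m$ for $p=0$, where $L_m=\log\log m$ for Sobolev kernels and $L_m=\log^*m$ for Gaussian kernels. Under a Tsybakov condition with any positive exponent, the order is $1/((1+p)L_m)$ and the gap between $p=0$ and $p>0$ disappears.

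## 1 Introduction

Soft classifiers estimate the conditional class probability, whereas hard classifiers such as the support vector machine (SVM) aim only at the decision boundary. The large-margin unified machines of Liu, Zhang and Wu [8] connect the two kinds and include distance-weighted discrimination (DWD) [11]. Their error analysis rests on the comparison theorems of Fan and Xiang [6], which hold for every measurable function. A learning algorithm produces very special functions, so one may hope for much better bounds on its output. This paper finds the exact size of the improvement for separated classes.

Let $P$ be a probability measure on $X\times\{-1,1\}$, where $X=[0,1]^d$. Write $P_X$ for its marginal and $\eta(x)=P(y=1|x)$. With the convention $\operatorname{sgn}(0)=1$, the Bayes rule is $f_c=\operatorname{sgn}(2\eta-1)$. If $\mathcal R$ denotes the misclassification error, the excess misclassification error of $f:X\to\mathbb R$ is
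$$e(f)=\mathcal R(\operatorname{sgn}(f))-\mathcal R(f_c)=\int_{\{\operatorname{sgn}(f)\ne f_c\}}|2\eta-1|\,dP_X .$$

**Definition 1.** The LUM loss with parameters $0\le p<\infty$ and $0<q\le\infty$ is
$$V(t)=\begin{cases}1-t,& t<\frac p{1+p},\\[2pt] \frac1{1+p}\Big(\frac q{(1+p)t-p+q}\Big)^q,& t\ge\frac p{1+p},\end{cases}$$
where the case $q=\infty$ is understood as a limit.

DWD corresponds to $p=q=1$, and the hinge loss is the limit $p\to\infty$. Let $\mathcal E(f)=\int V(yf(x))\,dP$, and let $f_P$ be its minimizer. It is proved in [6] that
$$e(f)\le C_p\{\mathcal E(f)-\mathcal E(f_P)\}\quad(p>0),\qquad e(f)\le C_q\sqrt{\mathcal E(f)-\mathcal E(f_P)}\quad(p=0),\tag{1.1}$$
where $C_p=(p+1)/p$ and $C_q$ depends only on $q$. For arbitrary $f$, the theory of [1] shows that neither $C_p$ nor the square root can be improved.

Given an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, the kernel LUM is
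$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mV(y_if(x_i))+\lambda\|f\|_K^2\Big\}.$$
We consider a fixed kernel $K$ of one of two types.

- **(S)** $K(x,x)=1$, and $\mathcal H_K$ is the Sobolev space $H^s(X)$ with an equivalent norm, where $s>d/2+1$. Matérn kernels are examples. We put $L_m=\log\log m$.
- **(G)** $K(x,x')=\exp(-\beta|x-x'|^2)$ with $\beta>0$. We put $L_m=\log^*m$, the number of successive logarithms needed to bring $m$ down to at most $1$.

**Definition 2.** For $\Delta>0$, the class $\mathcal P_\Delta$ consists of those $P$ whose marginal is carried by two closed sets $X_+$ and $X_-$ at distance at least $\Delta$, with $\eta\ge\frac12$ on $X_+$ and $\eta\le\frac12$ on $X_-$.

This class is easy for the SVM. In case (S), $\mathcal H_K$ contains a function equal to $\pm1$ on $X_\pm$, so Zhang's comparison theorem [20] and the standard bound (2.5) below give the rate $m^{-1/2}$.

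For finite $p$, however, (1.1) gives no uniform rate on $\mathcal P_\Delta$, for any algorithm. To see this, spread $P_X$ evenly over $2m$ points and toss a coin at each to decide whether $\eta$ is $3/4$ or $1$. At least half of the points go unobserved, and no prediction is nearly optimal for both values. Hence the average excess generalization error stays above a positive constant.

We say that $b_m$ is the *exact order* on a class $\mathcal P$, with constants $c$ and $C$, if the following two statements hold for all large $m$.

- **(U)** There is a random $\lambda$, independent of $\mathbf z$ and with a law that does not depend on $P$, such that $\mathbb E\,e(f_{\mathbf z,\lambda})\le Cb_m$ for every $P\in\mathcal P$.
- **(L)** There is $P\in\mathcal P$ such that, with probability at least $\frac12$, we have $e(f_{\mathbf z,\lambda})\ge cb_m$ simultaneously for all $\lambda>0$.

In particular, no rule for choosing $\lambda$ can beat the exact order, even if it knows $P$.

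**Theorem 1.** *Let $K$ be of type (S) or (G), and let $0<q\le\infty$. There are constants $c,C>0$, depending only on $K$ and $q$, for which the following holds for each $p$ and all sufficiently small $\Delta$.*

*(1) If $0<p<\infty$, the exact order on $\mathcal P_\Delta$ is*
$$b_m=\frac{\log C_p}{L_m}.$$

*(2) If $p=0$, the exact order on $\mathcal P_\Delta$ is*
$$b_m=\frac{\log L_m}{L_m}.$$

So a uniform rate exists, although (1.1) cannot detect it. The cost of a small $p$ is $\log C_p$ in place of $C_p$, and the cost of $p=0$ is a logarithmic factor in place of a square root. On the other hand, with a Sobolev kernel every finite $p$ is far slower than the SVM, even though all $p>0$ share its linear comparison theorem.

For $p=0$, the exponent $\frac12$ in (1.1) is raised in [6] to $\frac{\tau+1}{\tau+2}$ under the following condition of Tsybakov [18].

**Definition 3.** For $0<\tau\le\infty$ and $C_\tau>0$, the class $\mathcal P_{\Delta,\tau}$ consists of those $P\in\mathcal P_\Delta$ for which $P_X(|2\eta-1|\le C_\tau t)\le t^\tau$ for all $t>0$.

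**Theorem 2.** *Let $K$ and $q$ be as in Theorem 1, let $0<\tau\le\infty$, and let $0<C_\tau\le1/100$. For each $0\le p<\infty$ and all sufficiently small $\Delta$, the exact order on $\mathcal P_{\Delta,\tau}$ is*
$$b_m=\frac1{(1+p)L_m},$$
*with constants depending only on $K,q,\tau$ and $C_\tau$.*

In both theorems the thresholds for $\Delta$ and $m$ may depend on $p$. The smallness of $\Delta$ and $C_\tau$ is used only for (L).

## 2 Proof of the Theorems

Throughout, $m$ is large, $R=\lambda^{-1/2}$, $\|\cdot\|=\|\cdot\|_K$ and $u=|2\eta-1|$. Integrals are taken with respect to $P_X$. Constants $c,C$ depend only on $K$, $q$ and the noise parameters, while those in $O(\cdot)$ may also depend on $p$.

We begin with some facts about the loss. The function $v=-V'$ is Lipschitz and nonincreasing, takes values in $(0,1]$, and equals $1$ on $(-\infty,0]$. For $a\in[0,1]$ put
$$\Phi_a(t)=\tfrac{1+a}2V(t)+\tfrac{1-a}2V(-t),\qquad \psi_a=-\Phi_a',\qquad \Phi^*(a)=\inf_t\Phi_a(t).$$
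Both $\Phi_a$ and $\psi_a$ are affine in $a$. The function $\Phi_a$ is convex and $1$-Lipschitz, and $\Phi_a(t)\ge1$ for $t\le0$. Let
$$\phi(a)=q\Big[\Big(\frac{1+a}{1-a}\Big)^{\frac1{q+1}}-1\Big],\qquad t(a)=\frac{p+\phi(a)}{1+p},$$
with $\phi(a)=\log\frac{1+a}{1-a}$ when $q=\infty$, and $t(1)=\infty$. Substitution gives
$$\psi_a(0)=a,\qquad \psi_a(t(b))=\frac{a-b}{1+b}.\tag{2.1}$$
Thus $t(a)$ minimizes $\Phi_a$. A second substitution gives
$$\Phi^*(a)=1-\frac{pa+G(a)}{1+p},\qquad \frac{a^2}{2(1+1/q)}\le G(a)\le a,\tag{2.2}$$
where $G$ is the function $1-\Phi^*$ for $p=0$. The upper bound holds because $G$ is convex with $G(0)=0$ and $G(1)=1$. The lower bound follows from the inequality $\Phi_a(t)\le1-at+(1+1/q)t^2/2$ for $p=0$.

Next consider $f=f_{\mathbf z,\lambda}$. Comparison with the zero function shows that $\|f\|\le R$ and that the empirical risk of $f$ is at most $1$. The first-order condition is
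$$2\lambda f=\frac1m\sum_iy_i\,v(y_if(x_i))\,K(\cdot,x_i).\tag{2.3}$$
It implies $\|f\|\le1/(2\lambda)$ and
$$\Big|\frac1m\sum_iy_i\,v(y_if(x_i))\,h(x_i)\Big|\le\frac{2\|h\|}R\qquad(h\in\mathcal H_K).\tag{2.4}$$
For a convex $1$-Lipschitz loss and $K(x,x)\le1$, the stability bound ([3], [14, Corollary 13.8]) states that
$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})\le\mathcal E(g)+\lambda\|g\|^2+\frac2{\lambda m}\qquad(g\in\mathcal H_K).\tag{2.5}$$

For both types of kernel, every $f\in\mathcal H_K$ is $C\|f\|$-Lipschitz. In case (G), for any $x'\in X$, the functions
$$\big((2\beta)^{|\nu|}/\nu!\big)^{1/2}(x-x')^\nu K(x,x'),\qquad\nu\in\mathbb N_0^d,$$
form an orthonormal basis of $\mathcal H_K$ [16]. By the Cauchy–Schwarz inequality, truncating the expansion of $f$ to $|\nu|\le T$ changes $f$ on $X$ by at most $Ce^{-T}\|f\|$. The same inequality bounds $f$ by $C\|f\|$ on the complex unit polydisc about $x'$, so the Taylor coefficients of $f$ at $x'$ are at most $C\|f\|$ in modulus.

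Multiplication by a monomial in $x-x'$ is a weighted shift in this basis. Hence, if $f$ involves only $|\nu|\le T$ and $Q$ is a polynomial of degree at most $E$, where $E\ge1$, then
$$\|Qf\|\le|Q|_1\,(C(T+E))^E\,\|f\|.\tag{2.6}$$
Here $|Q|_1$ is the sum of the moduli of the coefficients of $Q$ in powers of $x-x'$.

### The upper bounds

We compare $f_{\mathbf z,\lambda}$ with a function of moderately larger norm instead of with $f_P$. Sign errors then force a decrease of the risk from one scale to the next, and the decreases telescope. This is an energy increment argument of the kind familiar from regularity lemmas [17]. Localizing it will produce the logarithm of $C_p$.

Let $r_0=2^{-N}$ and
$$r_j=r_{j-1}^{16(S+1)}\ \text{ in case (S), where } S=\lceil s\rceil,\qquad r_j=2^{-r_{j-1}^{-12}}\ \text{ in case (G)}.$$
Take the largest $N$ for which $r_N\ge m^{-1/2}$. Then $N\ge cL_m$. We write $\xi$ for any quantity that is $O(r_0^c)$ uniformly in $P$, so that $\xi$ times any power of $N$ tends to zero.

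Fix $P\in\mathcal P_\Delta$. Consider nested grids of half-open cubes of sides $r_0,\dots,r_N$, with a common shift. Call a point *exceptional* if, for some $j$, it lies within $r_j^2$ of a face of the $j$-th grid. By averaging over shifts, we may assume that the exceptional set has mass at most $4dr_0$.

Let $\mathcal F_j$ be the $\sigma$-algebra generated by the $j$-th grid, and put $a_j=\mathbb E[u|\mathcal F_j]$, with $a_j=0$ on cubes of mass zero. Let $\sigma=-1$ on the cubes of side $r_0$ that meet $X_-$, and $\sigma=1$ elsewhere. Since $\sqrt d\,r_0<\Delta$, we have $\mathcal E(f)=\int\Phi_u(\sigma f)$.

Let $W_j(f)$ be the union of the cubes of side $r_j$ that contain a point of $X$ where $\sigma f\le0$. Then
$$e(f)\le\int_{W_j(f)}a_j .\tag{2.7}$$
Finally, put $A(R)=\inf_{\|f\|\le R}\mathcal E(f)$.

**Lemma 1.** *Let $0\le i<j\le N$, $Z\in\mathcal F_i$ and $M=r_j^{-4^{i-j}/2}$.*

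*(a) If $\|f\|\le r_j^{-3/4}$, then*
$$\int_Z\Phi_u(\sigma f)\ge\int_Z\Phi^*(a_j)+\frac1{1+p}\int_{Z\cap W_j(f)}\big(pa_j+G(a_j)\big)-\xi .$$

*(b) We have $A(r_j^{-1/8})\le\int\Phi^*(a_{j-1})+\xi$. Moreover, if $r_j^{-1/4}\le R\le r_j^{-1/2}$ and $\|f\|\le R$, then*
$$A(MR)\le\int_Z\Phi^*(a_{j-1})+\int_{X\setminus Z}\Phi_u(\sigma f)+\xi\,(1+\mathcal E(f)).$$

*Proof.* (a) On each cube of side $r_j$, replace $f$ by its value at one point. For cubes in $W_j(f)$, choose a point where $\sigma f\le0$. This changes $f$ by at most $Cr_j^{1/4}$. The claim now follows from (2.2), because $\Phi_a$ is affine in $a$ and is at least $1$ on $(-\infty,0]$.

(b) Let $g$ be the mollification, at radius $r_{j-1}^2$, of the step function $\sigma\min\{t(a_{j-1}),r_0^{-1/2}\}$. Let $h$ be a standard smooth cutoff with values in $[0,1]$, equal to $1$ on $Z$ and to $0$ at distance at least $r_i^2$ from $Z$. Off the exceptional set, $g$ equals the step function and $h=\mathbf 1_Z$. Also $|g|\le r_0^{-1/2}$, and $\Phi_a(\min\{t(a),T\})\le\Phi^*(a)+V(T)$ for every $T>0$. Therefore
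$$\int h\,\Phi_u(\sigma g)\le\int_Z\Phi^*(a_{j-1})+\xi,\qquad\mathcal E(g)\le\int\Phi^*(a_{j-1})+\xi .$$
By convexity, the risk of $\tilde f=hg+(1-h)f$ satisfies the required bound. It remains to control the norms.

*Case I: type (S).* We have $\|g\|\le Cr_0^{-1/2}r_{j-1}^{-2S}\le r_j^{-1/8}\le R$. Multiplication by $h$ or by $1-h$ has norm at most $Cr_i^{-2S}$ on $H^s$. This is at most $M/2$, since $M\ge r_i^{-2S-2}$. Hence $\|\tilde f\|\le MR$.

*Case II: type (G).* Write $r=r_{j-1}$ and $K_0=K(\cdot,0)$. The functions $h$ and $g/K_0$ are $r^{-3}$-Lipschitz on $X$. Replace them by their Bernstein polynomials of degree $r^{-8}$ in each variable. This changes them by $O(r)$ and keeps $0\le h\le1$. The resulting polynomials satisfy $|Q|_1\le\exp(Cr^{-8})$.

Also truncate the expansion of $f$ about $0$ at $T=\lceil\log(1/r_j)\rceil\le r^{-12}$, which changes $f$ by $O(r_j^{1/2})$. These replacements add at most $\xi(1+\mathcal E(f))$ to the convexity bound and at most $\xi$ to $\mathcal E(g)$. By (2.6), we now have $\|g\|\le\exp(r^{-9})\le r_j^{-1/8}$ and $\|\tilde f\|\le2\exp(r^{-9})R$. The latter is at most $MR$, because $\log M\ge4^{-N}r^{-12}/3\ge r^{-10}/3$. ∎

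Let $\lambda_j=R^{-2}$, where $\log R$ is uniform on $[\frac14\log\frac1{r_j},\frac12\log\frac1{r_j}]$ and independent of $\mathbf z$. Write
$$W_j=W_j(f_{\mathbf z,\lambda_j}),\qquad\Gamma_j(Z)=\int_Z\big(G(a_j)-G(a_{j-1})\big).$$
Then $\Gamma_j(X)\ge0$ by Jensen's inequality, and $\sum_j\Gamma_j(X)\le1$. The next lemma is the local comparison inequality that replaces (1.1).

**Lemma 2.** *For $0\le i<j\le N$ and $Z\in\mathcal F_i$,*
$$\mathbb E\int_{Z\cap W_j}\big(pa_j+G(a_j)\big)\le\Gamma_j(Z)+4^{i+1-j}\,\Gamma_j(X)+\xi .$$

*Proof.* Since $\int_Za_j=\int_Za_{j-1}$, formula (2.2) gives
$$\int_Z\big(\Phi^*(a_{j-1})-\Phi^*(a_j)\big)=\frac{\Gamma_j(Z)}{1+p}.$$
Condition on $R$. Since $M\ge1/r_0$ and $R^2\le\sqrt m$, inequality (2.5) gives $\mathbb E\,\mathcal E(f_{\mathbf z,\lambda_j})\le A(R/M)+\xi\le1+\xi$. Combining this with both parts of Lemma 1, we bound the conditional expectation of the integral in the lemma by
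$$\Gamma_j(Z)+(1+p)\big(A(R/M)-A(MR)\big)+\xi .$$
The function $A$ is nonincreasing and $M\le r_j^{-1/8}$. Integration in $\log R$ therefore shows that the mean of $A(R/M)-A(MR)$ is at most
$$\frac{2\log M}{\frac14\log(1/r_j)}\Big(A(r_j^{-1/8})-A(r_j^{-5/8})\Big).$$
The first factor equals $4^{i+1-j}$. By Lemma 1 with $Z=X$, the second is at most $\Gamma_j(X)/(1+p)+\xi$. ∎

**Proof of (U) in Theorems 1 and 2.** Take $\lambda=\lambda_j$, with $j$ uniform on $\{1,\dots,N\}$. By (2.7),
$$\mathbb E\,e(f_{\mathbf z,\lambda})\le\frac\Sigma N,\qquad\text{where }\ \Sigma=\sum_{j=1}^N\mathbb E\int_{W_j}a_j .$$
If $p\ge1$, Lemma 2 with $Z=X$ gives $\Sigma\le3/p$, which suffices for both theorems.

Let $p<1$ and $l^*=\lceil\log_2N\rceil$. For $0\le l\le l^*$, let $\nu_l$ be the first index $i\le N$ with $a_i\le2^{-l}$, and let $\nu_l=\infty$ if there is none. Put $\pi_l=P_X(\nu_l\le N)$. Since $\{\nu_l=i\}\in\mathcal F_i$,
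$$\int_{\{\nu_l\le N\}}u\le2^{-l}\pi_l .\tag{2.8}$$
Note that $\nu_0=0$. Hence, for each $j$, the space $X$ is covered by $\{\nu_{l^*}\le j\}$ together with the sets
$$\{j-l\le\nu_l\le j\}\quad\text{and}\quad\{\nu_l<j-l,\ \nu_{l+1}>j\},\qquad0\le l<l^* .$$
All these sets lie in $\mathcal F_j$. By (2.8), the sets $\{\nu_{l^*}\le j\}$ contribute at most $N2^{-l^*}\le1$ to $\Sigma$, and the sets $\{j-l\le\nu_l\le j\}$ contribute at most $\sum_l(l+1)2^{-l}\le4$.

On a set of the last kind we have $a_j>2^{-l-1}$, so (2.2) gives
$$a_j\le C\,\frac{pa_j+G(a_j)}{p+2^{-l}}.$$
For $j>l$, apply Lemma 2 with $i=j-l-1$ and $Z=\{\nu_l<j-l\}$. The terms $\Gamma_j(Z)$ telescope pointwise, so that
$$\sum_j\Gamma_j(\{\nu_l<j-l\})\le\int_{\{\nu_l\le N\}}G(a_N)\le2^{-l}\pi_l .$$
It follows that
$$\Sigma\le5+C\sum_{l<l^*}\frac{2^{-l}\pi_l+4^{-l}+N\xi}{p+2^{-l}}\le C+C\sum_{l<l^*}\frac{\pi_l}{1+2^lp}.$$
Since $\pi_l\le1$, we get $\Sigma\le C\log C_p$ for $p>0$ and $\Sigma\le C\log N$ for $p=0$. As $N\ge cL_m$, this proves (U) in Theorem 1.

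In Theorem 2 we may assume $\tau<\infty$, because the noise condition for $\tau=\infty$ implies that for $\tau=1$. By (2.8) and Markov's inequality,
$$\pi_l\le2P_X(u\le2^{1-l})\le C2^{-l\tau}.$$
Hence $\Sigma\le C$, as required. ∎

### The lower bounds

The basic configuration consists of three nearby collinear points, each with Bayes label $+1$. For a long range of $\lambda$ the learned function is nearly affine on them. It rises towards the point where $\eta$ is largest, and this forces it below zero at the opposite point. Long and Servedio [9] used a small configuration in a similar spirit to defeat convex losses over linear classes. Our kernels are universal and eventually resolve any fixed configuration, so we nest configurations at all scales.

Fix $\kappa\ge55$, depending only on $q$, such that
$$\kappa\big(\phi(\tfrac13)-\phi(\tfrac14)\big)\ge1+\max\Big\{1,\ \sup_{0<a\le1/8}\frac{\phi(2a)}a\Big\}.\tag{2.9}$$
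Lemma 3 below will specify integers $J$ and $n_0$, a new integer $N$ tending to infinity with $m$, and lengths $\varepsilon_n$. Let $1\le\Lambda\le\frac12\log N$. Put $\alpha_n=1/8$ for $n<n_0$. For $n_0\le n\le N$, define
$$\delta_n=\frac\Lambda N+2^{-n},\qquad\alpha_n=\alpha_{n-J}e^{-\delta_n},\qquad w_n=\frac{\alpha_{n-J}-\alpha_n}{1/2-\alpha_n},$$
$$\kappa_n=\kappa(p+\alpha_n),\qquad\theta_n=\frac{\delta_n}{8\kappa_n}.$$
For large $n_0$ and $m$ we have $\delta_n\le1/5$ and $e^{-n\Lambda/N}\ge\max\{2^{-n},N^{-1/2}\}\ge\delta_n/2$. Therefore
$$\alpha_n\ge\tfrac18e^{-1-n\Lambda/N}\ge\frac{\delta_n}{44},\qquad2\alpha_n\delta_n\le w_n\le6\alpha_n\delta_n .\tag{2.10}$$
In particular $\theta_n\le1/10$, $w_n\ge4^{-n}/22$ and $2^{-n}\le\kappa_n=O(1)$. We also obtain
$$w_n\le2\alpha_n,\qquad w_n+\theta_n\le\tfrac14,\qquad\kappa_n\theta_n\alpha_n\le\tfrac1{16}w_n,\qquad(1+\kappa_n)\theta_n\le\tfrac18 .\tag{2.11}$$

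All atoms will lie on the edge $[0,1]\times\{0\}^{d-1}$, which we identify with $[0,1]$. For $n_0\le n\le N$, a *block* $B$ of level $n$, with centre $x_B$ and mass $\mu$, has three parts:

- its *peak*, an atom at $x_B+\varepsilon_n$ with mass $w_n\mu$ and $u=1/2$;
- its *core*, a block of level $n+J$ with centre $x_B$ and mass $(1-w_n-\theta_n)\mu$;
- its *satellite*, a block of level $n+J$ with centre $x_B-\kappa_n\varepsilon_n$ and mass $\theta_n\mu$.

A block of level $n>N$ is a single atom at its centre, with $u=\alpha_{n-J}$. On all blocks we set $\eta=(1+u)/2$. By induction, the mean of $u$ over a block of level $n$ is $\alpha_{n-J}$.

Let $\Delta\le0.1$. The measure $P$ is made up of the following pieces:

- $J$ *root* blocks of levels $n_0,\dots,n_0+J-1$, each of mass $1/(12J)$, with equally spaced centres in $[0.4,0.6]$;
- $m$ *noise atoms* at the points $0.8+i/(5m)$, $1\le i\le m$, each with mass $1/(12m)$ and $\eta=3/4$;
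- in case (G) only, some *auxiliary atoms* with $\eta=3/4$ and total mass at most $0.01$;
- an atom at $\Delta$ with mass $1/12$ and $\eta=0$;
- an atom at $0$ with $\eta=1$, carrying the remaining mass, which is at least $0.74$.

The blocks and auxiliary atoms will comprise at most $m^{1/10}$ distinct points of $[0.3,0.7]$. Thus $P\in\mathcal P_\Delta$. Let $\hat P$ be the empirical measure, and let $\Omega$ be the event that

1. at least $70\%$ of the sample lies at $0$;
2. at least $m/100$ noise atoms are sampled exactly once and receive the label $-1$;
3. $\sum|\hat P(x,y)-P(x,y)|\le m^{-1/3}$, where the sum runs over both labels and all block atoms and auxiliary atoms.

The probability of $\Omega$ tends to $1$. Condition 1 follows from Hoeffding's inequality. The count in condition 2 has mean at least $m/60$ and changes by at most $2$ when one observation changes, so McDiarmid's inequality applies. The sum in condition 3 has mean at most $(2m^{1/10}/m)^{1/2}$.

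**Lemma 3.** *There is $J$, depending only on $K$, with the following property. For a sufficiently large $n_0=n_0(K,p,q)$ and all large $m$, one can choose $N$, the lengths $\varepsilon_n$, the auxiliary atoms and numbers $R_{n_0}<\dots<R_{N+1}$ so that $N\to\infty$, $N\le CL_m$, and $R_{n_0}$ does not depend on $m$ or $\Delta$. Moreover, on $\Omega$ the function $f=f_{\mathbf z,\lambda}$ satisfies (a) and (b).*

*(a) Let $R_n\le R\le R_{n+1}$, let $B$ be a block of level $n$, and put $\ell(x)=(x-x_B)/\varepsilon_n$. Then, up to errors of at most $e^{-n^3}$, the function $f$ is affine on $B$, both $f$ and $\ell$ are constant on the core and on the satellite, and*
$$\int_B\psi_u(f)\,\ell=\int_B\psi_u(f)\,(1-\ell)=0 .$$

*(b) If $R\ge R_{N+1}$, then $f<0$ at every atom counted in condition 2.*

*Proof. Case I: type (S).* Choose $\gamma\in(0,1)$ with $H^s(X)\subset C^{1,\gamma}(X)$. Put $b=(4+2\gamma)/(4+\gamma)$, and take $J$ with $b^J\ge16S/\gamma$. Let
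$$\varepsilon_n=\exp(-b^n),\qquad R_n=\varepsilon_n^{-1-\gamma/4},\qquad\text{so that }\ R_{n+1}=\varepsilon_n^{-1-\gamma/2}.$$
Let $N$ be the least integer with $R_{N+1}\ge m^{S+2}$. Then $N$ has order $\log\log m$, and the blocks contain $O(2^N)\le m^{1/10}$ atoms.

A block $B$ of level $n\le N$ lies within $O(\varepsilon_n)$ of $x_B$. Every other atom is at distance at least $\rho_n=\varepsilon_{n-J}^2$ from $x_B$. For roots this holds because $n_0$ is large. For other blocks it follows by induction: the remaining atoms of the parent are at distance at least $2^{-n}\varepsilon_{n-J}-O(\varepsilon_n)$, and atoms outside the parent are at distance at least $\rho_{n-J}-O(\varepsilon_{n-J})$.

On $B$, the function $f$ differs from its tangent at $x_B$ by $O(R\varepsilon_n^{1+\gamma})=O(\varepsilon_n^{\gamma/2})$. The core and the satellite have diameter $O(\varepsilon_n^4)$, so $f$ and $\ell$ oscillate by $O(\varepsilon_n)$ on each.

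Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Regard $h=\chi((\cdot-x_B)/\rho_n)\,\ell$ as a function of the first coordinate. It equals $\ell$ on $B$, vanishes at all other atoms, and satisfies
$$\|h\|\le C\rho_n^{-S}\varepsilon_n^{-1}\le C\varepsilon_n^{-1-\gamma/8}.$$
By (2.4) and condition 3,
$$\int_B\psi_u(f)\,\ell=O(\varepsilon_n^{\gamma/8}+m^{-1/3}).$$
The same argument applies to $1-\ell$. All these errors are below $e^{-n^3}$ when $n_0$ and $m$ are large, which proves (a).

For (b), take a bump $h$ of norm at most $Cm^S$ that equals $1$ at the atom in question and $0$ at all others. If $f\ge0$ at that atom, then (2.4) gives $1/m\le Cm^{-2}$, which is false.

*Case II: type (G).* Put $J=1210$, $D_*=\lfloor m^{1/100}\rfloor$ and $T_{n_0}=\exp(2n_0^4)$. Define
$$U_n=\sqrt{\min\{T_n,D_*\}},\qquad D_n=\min\{\lfloor e^{U_n}\rfloor,D_*\},\qquad T_{n+1}=\frac{T_nD_n}{2U_n},$$
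$$R_n=e^{T_n},\qquad\omega_n=e^{-T_n/U_n},\qquad\varepsilon_n=\omega_nD_n^{-10}.$$
Let $N$ be the least integer with $T_{N+1}\ge m^4$.

If $D_n<D_*$, then $U_n=\sqrt{T_n}$ and $T_{n+1}\ge\exp\sqrt{T_n}$. If $D_n=D_*$, then $T_{n+1}\ge m^{1/300}T_n$. Since $D_n$ is nondecreasing, the second alternative occurs only among the last $1200$ levels. Hence $N\le3\log^*m$ for large $m$. Also $N\to\infty$, because each fixed $T_n$ is eventually independent of $m$. The recursion further gives
$$e^{n^4}\le U_n\le D_n\le1/\omega_n,\qquad\log T_n\le C\log U_n\qquad(n_0\le n\le N).\tag{2.12}$$
If $n+J\le N$, the first alternative holds at $n$, $n+1$ and $n+2$. Then $U_{n+J}\ge\sqrt{T_{n+2}}\ge e^{100T_n}$. Since $\varepsilon_n\ge\omega_n^{11}\ge e^{-11T_n}$, we get
$$\varepsilon_n\ge U_{n+J}^{-1/9},\qquad\omega_{n+J}\le\varepsilon_n^9 .\tag{2.13}$$

For each block $B$ of level $n\le N$, divide $[x_B-\omega_n,x_B+\omega_n]$ into $2D_n^2$ equal intervals. Place an auxiliary atom of mass $D_n^{-13}$ at each midpoint. There are at most $2^n$ blocks of level $n$. So the auxiliary atoms of all levels at least $n$ have total mass at most $D_n^{-10}$, and the number of block atoms and auxiliary atoms is $O(2^ND_*^2)\le m^{1/10}$.

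By (2.13), $B$ and the auxiliary atoms of its descendants lie within $O(\varepsilon_n)$ of $x_B$. The auxiliary atoms of $B$ itself are at distance at least $\varepsilon_nD_n^8/2$ from $x_B$. Call all other atoms *far*. They are at distance at least $U_n^{-1/4}$ from $x_B$. For roots this holds because $n_0$ is large. For other blocks, induction as in Case I bounds the distance below by
$$2^{-n}\varepsilon_{n-J}-\omega_n\ge2^{-n}U_n^{-1/9}-U_n^{-1}\ge U_n^{-1/4}.$$

We now prove (a), dropping the index $n$ from $T,U,D,\omega,\varepsilon$. Since $R\le R_{n+1}=\omega^{-D/2}$, the bound on Taylor coefficients yields a polynomial $Q$ of degree at most $D$ such that
$$f(x_B+\omega t)=Q(t)+O(1/D)\qquad(|t|\le1).$$
By condition 3, both labels occur at each auxiliary atom of $B$ with frequency at least $D^{-13}/8$. The empirical risk is at most $1$, so $|f|\le8D^{13}$ at these atoms.

In the variable $t$, every point of $[-1,1]$ is within $1/(2D^2)$ of such an atom. Markov's polynomial inequality $\|Q'\|_\infty\le D^2\|Q\|_\infty$ on $[-1,1]$ therefore gives
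$$\|Q\|_\infty=O(D^{13}),\qquad\|Q'\|_\infty=O(D^{15}),\qquad\|Q''\|_\infty=O(D^{17}).$$
On $B$ we have $|t|=O(D^{-10})$, so $f$ is affine there up to $O(1/D)$. By (2.13), $t$ varies by $O(D^{-30})$ on the core and on the satellite. Hence $f$ and $\ell$ oscillate by $O(1/D)$ on each.

Let $E=\lceil12T/\sqrt U\rceil$ and
$$h=\ell\cdot\big(1-(\cdot-x_B)^2\big)^E\,K(\cdot,x_B),$$
where the polynomial factors depend only on the first coordinate. By (2.6) and (2.12), $\log\|h\|\le CE\log E\le T/2$. The right side of (2.4) is thus $O(1/D)$. The left side splits into four contributions.

- At far atoms, $|h|\le2\omega^{12}/\varepsilon\le2/D$.
- The auxiliary atoms of $B$ have empirical mass $O(D^{-11})$, and $|h|\le2D^{10}$ there.
- The auxiliary atoms of the descendants of $B$ have empirical mass $O(D^{-10})$, and $h=O(1)$ there.
- On $B$, we have $h=\ell+O(E\omega^2)=\ell+O(1/D)$, because $E\le T\le\log^2(1/\omega)$.

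Together with condition 3, these estimates give $\int_B\psi_u(f)\,\ell=O(1/D)$. The same argument applies to $1-\ell$. Since $D\ge e^{n^4}$, part (a) follows.

For (b), let $x'$ be the atom in question and take $h=(1-(\cdot-x')^2)^{m^3}K(\cdot,x')$. Then $h(x')=1$, $|h|\le e^{-m/25}$ at all other atoms, and $\log\|h\|\le Cm^3\log m$. Since $R\ge e^{m^4}$, the inequality $f(x')\ge0$ would again contradict (2.4). ∎

**Proof of (L) in Theorems 1 and 2.** We work on $\Omega$, write $f=f_{\mathbf z,\lambda}$, and distinguish three ranges of $R$.

*Case I: $R\le R_{n_0}$.* Here $\lambda\ge\lambda_0:=R_{n_0}^{-2}$. Choose $t_*>0$ with $v(t_*)=4/7$. By (2.3) and condition 1,
$$2\lambda f(0)\ge0.7\,v(f(0))-0.3 .$$
So either $f(0)\ge t_*$ or $2\lambda f(0)\ge0.1$. Since $\|f\|\le1/(2\lambda)$, in both cases
$$f(0)\ge\min\{2\lambda_0t_*,\,0.1\}\,\|f\|.$$
As $f$ is $C\|f\|$-Lipschitz, we have $f(\Delta)\ge0$ once $\Delta$ is small in terms of $K,p,q$. The atom at $\Delta$ is then misclassified, and $e(f)\ge1/12$.

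*Case II: $R\ge R_{N+1}$.* Lemma 3(b) gives $e(f)\ge1/2400$.

*Case III: $R_n\le R\le R_{n+1}$ with $n_0\le n\le N$.* We claim that $f<0$ on the whole satellite of every block $B$ of level $n$. Let $t_0=f(x_B)$ and $t_1=f(x_B+\varepsilon_n)$, and let $t_2$ be the value of $f$ at any atom of the satellite.

The mass of $B$ is $1/(12J)$ times at most $n$ factors, each at least $2^{-n}/(8\kappa(p+1))$. For large $n_0$ it is therefore at least $e^{-2n^2}$. By Lemma 3(a), with the two integrals divided by this mass, the three numbers
$$\begin{aligned}
I_1&=w_n\psi_{1/2}(t_1)-\kappa_n\theta_n\psi_{\alpha_n}(t_2),\\
I_2&=(1-w_n-\theta_n)\psi_{\alpha_n}(t_0)+(1+\kappa_n)\theta_n\psi_{\alpha_n}(t_2),\\
I_3&=t_2-t_0+\kappa_n(t_1-t_0)
\end{aligned}$$
are $O(e^{2n^2-n^3})$. Hence, for large $n_0$, each is at most $w_n/(100(1+p))$ in modulus.

Suppose that $t_2\ge0$. Then $\psi_{\alpha_n}(t_2)\le\alpha_n$. The bounds on $I_1$ and $I_2$, together with (2.11) and (2.1), give
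$$\psi_{1/2}(t_1)<\tfrac18=\psi_{1/2}\big(t(\tfrac13)\big),\qquad\psi_{\alpha_n}(t_0)>-\tfrac14\alpha_n>\psi_{\alpha_n}\big(t(2\alpha_n)\big).$$
Thus $t_1>t(\frac13)$ and $t_0<t(2\alpha_n)\le t(\frac14)$. The bound on $I_3$ and (2.9) now yield
$$(1+p)\,t_2\le p+\phi(2\alpha_n)-\kappa(p+\alpha_n)\big(\phi(\tfrac13)-\phi(\tfrac14)\big)+\frac{\alpha_n}{50}<0 .$$
This contradiction proves the claim.

In a root block the mean of $u$ is $1/8$, while peaks have $u=1/2$. So the peaks of all levels carry at most a quarter of its mass, and the blocks of level $n$ have total mass at least $1/(16J)$. By the claim and (2.10),
$$e(f)\ge\frac{\theta_n\alpha_n}{16J}=\frac{\delta_n\alpha_n}{128J\kappa(p+\alpha_n)}\ge\frac{c\,\Lambda}{N(1+pe^\Lambda)} .$$

For large $m$, the final lower bound also holds in Cases I and II, and hence for every $\lambda>0$. Recall that $N\to\infty$ and $N\le CL_m$. The choice $\Lambda=\max\{1,\log(1/p)\}$ proves (L) in Theorem 1(1), and the choice $\Lambda=\frac12\log N$ proves it in Theorem 1(2).

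For Theorem 2, take $\Lambda=1$. By (2.10), every atom then has $u\ge e^{-2}/8>1/100$. Hence $P\in\mathcal P_{\Delta,\tau}$ for every $\tau$, and the proof is complete. ∎

## 3 Conclusion

Comparison inequalities for arbitrary functions are well understood. Their optimal form is given in [1], a square-root barrier for smooth losses with positive curvature at the origin is proved in [10], and smooth losses with linear bounds appear in [5, 6, 12]. Any rate derived from such an inequality requires a rate for the surrogate risk. Conversely, slow approximation by a fixed kernel [15] does not by itself limit the misclassification error. Indeed, that error can decay exponentially under low noise or separation [4, 7, 13, 19]. For smooth losses, those results assume that the target function is regular or that some regularized solution already has the correct sign.

Theorems 1 and 2 settle what happens to LUMs on separated classes when such assumptions are dropped. A local comparison inequality gives a uniform rate where (1.1) gives none, and nested three-point configurations show that its dependence on both $m$ and $p$ is optimal. In particular, with a Sobolev kernel, optimally tuned DWD can have error of order $1/\log\log m$ on problems with noise bounded away from $1/2$ that the SVM learns at a polynomial rate.

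The results are asymptotic, and the hard distribution depends on $m$. They concern a fixed kernel, so they do not restrict schemes with varying Gaussian kernels such as those of [2]. We have not determined the exact order for Sobolev kernels with $d/2<s\le d/2+1$.
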